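# The Optimal Decay Rate of Generic Linear Periodic Event-Triggered Control with an Almost Uniform Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fastest exponential decay that any triggering rule can give a noise-free linear state-feedback loop, at a prescribed checking period, maximum inter-sample time and average transmission frequency. We allow the checking instants to be shifted by fixed, state-independent offsets below an arbitrarily small tolerance. Under two explicit conditions, which hold for almost every loop of order at least two, the optimal rate equals an expression in the singular values of the transition matrices. Under an index condition and a one-step test, its limit for vanishing offsets is given by a weighted $p$-radius of the inverse transition matrices. For the strictly uniform clock we prove only the upper bound, and an example shows that it can then be strict.

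## 1 Introduction

When a control loop is closed over a network, every transmission costs bandwidth and energy. Event-triggered control [2] lets the sensor decide when a transmission is worth that cost. In periodic event-triggered control (PETC, [3]) the decision is taken only at the ticks of a clock, as digital sensors and slotted networks require. A design is then summarized by three numbers: the checking period, the average transmission frequency and the decay rate. This paper asks which combinations of them are possible for a given plant and controller.

Earlier work falls into two groups. The first evaluates or improves a given design. Gleizer and Mazo [1] enumerate the sampling sequences that a quadratic triggering condition generates until a Lyapunov sublevel set is reached. They derive bounds on the frequency and the decay rate, and suggest that the latter tends to a joint spectral radius. Their models were developed further in [4, 5] and used to optimize early triggering in [6]. Rollout control [7] searches over sampling sequences online.

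The second group looks for limits on all designs. Choosing inter-sample times amounts to choosing the switching signal of a switched linear system, and the best rate under state-dependent switching is the stabilizability radius [8, 9]. Stabilizability is equivalent to a covering condition [10], which can confirm that a rate is attainable but gives no formula. Dettmann, Jungers and Mason [11] bound the radius by comparing volumes, and ask whether refinements of their bound converge to the true value. We know of no construction that matches such bounds. Results on timing information [12] concern a different setting, in which the controller decodes the arrival times.

We show that the sharp form of the volume bound is exact once the clock may deviate, however slightly, from a uniform one. For almost every loop, the best decay rate at average frequency $f$ is

$$\inf_{s>0,\ \nu\ge0}\frac{P_\varepsilon(s,\nu)+\nu f}{s}.$$

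Here $P_\varepsilon$ is the growth rate of a sum of powers of singular values over all sampling patterns, maximized over offsets smaller than $\varepsilon$ (Theorem 1). The checking period is fixed and need not be small. Under two further conditions, the offsets disappear from the formula as $\varepsilon\to0$ (Theorem 2). The example of [1] satisfies all of these conditions.

The difficulty is that the sets of states served by different patterns may overlap heavily, while stability requires every state to be served. Random perturbations have been used against such overlaps in fractal geometry [14, 15], with separate perturbations for different branches of a tree. Here all branches share one clock, so linearly many offsets must separate exponentially many patterns. We show that one short random segment of clock per block keeps the measure of the served set bounded below. A squaring argument, as for covering codes [16], then serves all states.

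The result has limits. The optimal rules are not single quadratic conditions, we give no bound on the period of the offsets, and disturbances are not considered. Moreover, the offsets cannot be dropped for every loop (Section 5).

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced norm, and $a^+=\max(a,0)$. The singular values of $M$ are $\alpha_1(M)\ge\dots\ge\alpha_n(M)$, so its exterior powers satisfy $\|\wedge^jM\|=\alpha_1\cdots\alpha_j$.

The space of directions (lines through the origin of $\mathbb R^n$) is $\mathbb P$, with uniform probability measure $\mu$. Subsets of $\mathbb P$ are Borel, and a nonzero vector also stands for its direction. The group of invertible matrices modulo scalars is $G$, and $[M]$ is the class of $M$. Its Lie algebra, the matrices modulo multiples of $I$, is identified with the simple algebra $\mathfrak{sl}_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

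## 2 Preliminaries

### 2.1 Periodic event-triggered control

Let $n\ge2$ and consider

$$\dot\xi(t)=A\xi(t)+BK\xi(t_i),\quad t\in[t_i,t_{i+1}),\qquad \xi(0)=x\in\mathbb R^n,\quad t_0=0. \tag{1}$$

With $A_c=A+BK$, the state between samples is $\xi(t_i+\tau)=M(\tau)\xi(t_i)$, where

$$M(\tau)=I+\int_0^\tau e^{Ar}\,dr\,A_c .$$

Fix a checking period $h>0$ and a maximum number $\bar k\ge2$ of ticks between samples.

**Definition 1 (Clock).** A clock of tolerance $\varepsilon$ has ticks at the times $jh+\delta_j$, $j=0,1,\dots$, where $\delta_0=0$ and $|\delta_j|<\varepsilon$. The offsets $\delta_j$ depend neither on the state nor on the transmissions. The clock is *uniform* if they all vanish.

**Definition 2 (Triggering rule).** A rule assigns to each initial state a sequence $k_1k_2\dots$ in $\{1,\dots,\bar k\}$. The sampling time $t_i$ is the tick with index $k_1+\dots+k_i$.

Since (1) is deterministic, this covers the quadratic conditions of [1, 3], dynamic conditions and self-triggered strategies.

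### 2.2 Windows and patterns

A *window* of length $L$ is a vector of offsets $\delta=(\delta_0,\dots,\delta_L)$ with $|\delta_j|<\varepsilon$ and $\delta_0=\delta_L=0$. A *pattern* for it is a word $\sigma=k_1\dots k_m$ over $\{1,\dots,\bar k\}$ whose sum $L(\sigma)$ equals $L$. The set of these patterns is $\mathcal K_L$, and $|\sigma|=m$ is the number of transmissions. With $j_i=k_1+\dots+k_i$, put

$$M_\sigma(\delta)=M(\tau_m)\cdots M(\tau_1),\qquad \tau_i=k_ih+\delta_{j_i}-\delta_{j_{i-1}} .$$

The *gain* of $\sigma$ at $x$ is $|M_\sigma(\delta)x|/|x|$. We say that the window *realizes* the element $[M_\sigma(\delta)]$ of $G$.

Let $\mathcal M$ be the set of all matrices $M_\sigma(\delta)$. Windows and patterns can be concatenated, so $\mathcal M$ is closed under multiplication.

## 3 Problem formulation

We make the following assumptions.

**Assumption 1.** The matrices $M(kh)$, $k=1,\dots,\bar k$, are invertible.

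We can then fix $\varepsilon_0\in(0,h/2)$ and $\Lambda\ge1$ such that $\|M(\tau)^{\pm1}\|\le\Lambda$ whenever $|\tau-kh|\le2\varepsilon_0$ for one of these $k$. From now on $0<\varepsilon\le\varepsilon_0$. Thus $\|M_\sigma(\delta)^{\pm1}\|\le\Lambda^L$ on windows of length $L$.

**Assumption 2.** The Lie algebra generated by $A_c$ and $BKA_c$ contains $\mathfrak{sl}_n$.

**Remark 1.** For every $h$ and every number of inputs, both assumptions hold for almost every $(A,B,K)$. The first fails on the zero set of a nonzero analytic function. The second fails on an algebraic set, so one example suffices. Take $BK$ with all entries equal to one, and $A_c$ diagonal and invertible, with entries $a_i$ whose differences $a_i-a_j$, $i\ne j$, are all distinct. Repeated brackets with $A_c$ then isolate every off-diagonal entry of $BKA_c$.

For $n=2$, Assumption 2 holds if $A_c$ has non-real eigenvalues and $BKA_c$ has distinct real ones. Indeed, the two matrices then share no complex eigenvector, so the algebra they generate is not solvable.

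A clock and a rule *achieve* $(b,f)$ if there is $C$ such that, for all $x$ and $t\ge0$,

$$|\xi(t)|\le Ce^{-bt}|x|,\qquad \#\{i:t_i\le t\}\le ft+C .$$

We take $f>1/(\bar kh)$ and allow $b$ of either sign. Let $b^*_\varepsilon(f)$ be the supremum of the achievable $b$ over all rules and all clocks of tolerance $\varepsilon$. Let $b_0^*(f)$ be the supremum for the uniform clock.

**Problem 1.** Under Assumptions 1 and 2, express $b^*_\varepsilon(f)$ through the transition matrices alone, and find clocks and rules that approach it.

## 4 Main result

A pattern cannot contract a state by more than its smallest singular value allows. It may be unable to use even that value, because some directions cannot be reached. The following index accounts for this. It is related to the domination index of [18, 19].

**Definition 3 (Index).** The index $d$, which may depend on $\varepsilon$, is the smallest $j$ for which there are a nonempty open set $U_0\subset\mathbb P$ and $c>0$ with

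$$|Mx|\ge c\,\alpha_j(M)|x|\qquad\text{for all }M\in\mathcal M,\ x\in U_0. \tag{2}$$

Clearly $1\le d\le n$. We truncate Falconer's singular value function [13] at $d$. For $s,\varrho>0$, let

$$\varphi^s(M)=\exp\int_0^s\log\alpha_{\min(\lceil r\rceil,d)}(M)\,dr,\qquad v(M,\varrho)=\prod_{i<d}\min\Big(1,\frac{\varrho}{\alpha_i(M)}\Big).$$

**Definition 4 (Pressure).** For $s>0$ and $\nu\ge0$, set

$$Z_L(s,\nu;\delta)=\sum_{\sigma\in\mathcal K_L}\frac{e^{-\nu|\sigma|}}{\varphi^s(M_\sigma(\delta))},\qquad P_\varepsilon(s,\nu)=\limsup_{L\to\infty}\frac1{hL}\log\sup_\delta Z_L(s,\nu;\delta),$$

where $\delta$ ranges over windows of length $L$. Set also

$$\beta_\varepsilon(f)=\inf_{s>0,\ \nu\ge0}\frac{P_\varepsilon(s,\nu)+\nu f}{s}. \tag{3}$$

Define $P_0$ and $\beta_0$ in the same way, with the same $d$, using only $\delta=0$.

The pressure is finite, and the pattern $\bar k\dots\bar k$ gives $\beta_\varepsilon(f)\ge-\log\Lambda/(\bar kh)$. Hence $\beta_\varepsilon$ is finite and concave, and therefore continuous, for $f>1/(\bar kh)$.

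The upper bound refines the volume argument of [11].

**Proposition 1.** *Under Assumption 1, $b^*_\varepsilon(f)\le\beta_\varepsilon(f)$ and $b_0^*(f)\le\beta_0(f)$.*

*Proof.* Take $U_0$ and $c\le1$ from (2) with $j=d$. For $M\in\mathcal M$, the set of $x\in U_0$ with $|Mx|\le\varrho|x|$ is empty unless $\varrho':=\varrho/c\ge\alpha_d(M)$. In the basis of right singular vectors, its vectors of norm at most one lie in a box with half-sides $\min(1,\varrho'/\alpha_i)$. Its measure is therefore at most $Cv(M,\varrho')$.

If $\varrho'\ge\alpha_d$, then $\log v(M,\varrho')$ is the integral over $r>0$ of $\min\{0,\log(\varrho'/\alpha_{\min(\lceil r\rceil,d)})\}$. Hence $v(M,\varrho')\le\varrho'^s/\varphi^s(M)$, and in all cases

$$\mu\{x\in U_0:|Mx|\le\varrho|x|\}\le C_s\,\varrho^s/\varphi^s(M). \tag{4}$$

Suppose that $(b,f)$ is achieved. Given $L$, form a window $\delta$ from the first offsets of the clock, resetting $\delta_L$ to zero. For each $x$, keep its transmissions before tick $L$ and add one at tick $L$. This gives $\sigma\in\mathcal K_L$ with $|\sigma|\le fhL+C$ and gain at most $Ce^{-bhL}$ at $x$. Summing (4) over such patterns gives

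$$\mu(U_0)\le C_{s,\nu}\,e^{(\nu f-sb)hL}Z_L(s,\nu;\delta).$$

Letting $L\to\infty$ yields $sb\le P_\varepsilon(s,\nu)+\nu f$. For the uniform clock, $\delta=0$. ∎

Both assumptions are in force for the rest of this section. We first show that small offsets can tune several patterns independently. The maximal-rank argument is standard in discrete-time accessibility [17].

**Lemma 1.**

*(a) If $L>2\bar k$, the elements $[M_\sigma(\delta)]$, $\sigma\in\mathcal K_L$, are pairwise distinct for a dense set of windows $\delta$.*

*(b) For every $q\ge1$ there are a length $\ell$, patterns $\pi_1,\dots,\pi_q\in\mathcal K_\ell$ and nonempty open sets $O_1,\dots,O_q\subset G$ with the following property. Every tuple in $O_1\times\dots\times O_q$ equals $([M_{\pi_i}(\delta)])_{i\le q}$ for some window $\delta$.*

*Proof.* The meromorphic functions $M^{-1}M'$ and $M'M^{-1}$ of $\tau$ both have value $A_c$ and derivative $-BKA_c$ at zero. By Assumption 2, $BKA_c$ is not scalar. So neither function is constant modulo scalars on any interval.

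(a) By analyticity, it suffices to show that two different patterns cannot give the same class for all $\delta$. Suppose they do, and let $\sigma$ use a tick $j$ that the other pattern skips. Then $[M_\sigma(\delta)]$ does not depend on $\delta_j$. Let $\tau$ and $\tau'$ be the inter-sample times of $\sigma$ before and after that tick. Differentiating in $\delta_j$ shows that

$$M'(\tau)M(\tau)^{-1}-M(\tau')^{-1}M'(\tau')$$

is scalar. Since $L>2\bar k$, one of the two neighbouring samples is at an interior tick. Thus one of $\tau,\tau'$ can vary while the other is fixed, a contradiction.

(b) Consider any family of smooth maps $\psi$ into a Lie group that is closed under the product $(u,u')\mapsto\psi'(u')\psi(u)$. To a pair $(\psi,u)$ attach the subspace $\mathfrak w(\psi,u)=\psi(u)^{-1}\operatorname{im}D\psi(u)$ of the Lie algebra. The subspace of a product is

$$\mathfrak w(\psi,u)+\operatorname{Ad}(\psi(u))^{-1}\mathfrak w(\psi',u').$$

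Choose $\mathfrak w=\mathfrak w(\psi,u)$ of maximal dimension. By maximality, every subspace of the family lies in $\operatorname{Ad}(\psi(u))\mathfrak w$. Applying this to $\mathfrak w$ itself gives $\operatorname{Ad}(\psi(u))\mathfrak w=\mathfrak w$. So $\mathfrak w$ contains every subspace of the family. Taking products in the opposite order shows that it is also invariant under every $\operatorname{Ad}(\psi'(u'))$. We use this observation twice.

**Step 1: $q=1$.** Take the maps

$$(\tau_1,\dots,\tau_m)\mapsto\Big([M(\tau_m)\cdots M(\tau_1)],\ \sum_i\tau_i\Big)\in G\times\mathbb R,\qquad|\tau_i-h|<\varepsilon .$$

With $X=M^{-1}M'$, the space $\mathfrak w$ contains $(X(\tau),1)$ and is invariant under $\operatorname{ad}X(\tau)$. By analytic continuation this also holds near $\tau=0$. Hence $\mathfrak w$ contains $(A_c,1)$ and $(BKA_c,0)$, and by Assumption 2 it is invariant under $\operatorname{ad}\mathfrak{sl}_n$. Simplicity gives $\mathfrak w=\mathfrak{sl}_n\oplus\mathbb R$.

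One of these maps therefore has full rank somewhere, and by analyticity at points arbitrarily near $(h,\dots,h)$. Append one factor to make the total time $(m+1)h$. The restriction to this total time is a submersion into $G$. Its points near $(h,\dots,h)$ correspond to windows with the pattern $1\dots1$.

**Step 2: general $q$.** Take all maps $\delta\mapsto([M_{\pi_i}(\delta)])_{i\le q}$ into $G^q$. By Step 1 with equal patterns, $\mathfrak w$ contains the diagonal copy of $\mathfrak{sl}_n$. It is also invariant under simultaneous conjugation by an open subset of $G$, and hence, this being a polynomial condition, by all of $G$.

By (a), some window realizes two elements $g\ne g'$. Using the tuple $(g,g',\dots,g')$, we find that $\mathfrak w$ contains

$$\big(\operatorname{Ad}(g'^{-1}g)Y-Y,\ 0,\dots,0\big)$$

for all $Y\in\mathfrak{sl}_n$. Some of these are nonzero, so by simplicity $\mathfrak w$ contains the first summand. The same holds for the other summands. One of the maps is thus a submersion at some point. ∎

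We can now choose elements of $G$ at random and realize them by windows afterwards. Call a random element of $G$ *smooth* if it has a continuous, compactly supported density with respect to Haar measure.

**Lemma 2.** *Let $g$ be smooth.*

*(a) The law of $gx$ is continuous in $x$ in total variation. For all $E\subset\mathbb P$ and all directions $x,y$ at distance at least $\gamma>0$,*

$$\Pr(gx\in E)\le C\mu(E),\qquad \Pr(gx\in E,\ gy\in E)\le C_\gamma\,\mu(E)^2. \tag{5}$$

*(b) There is $c>0$ such that, for all invertible $M$ and $N$, with probability at least $1/2$,*

$$\|\wedge^j(NgM)\|\ge c\,\|\wedge^jN\|\,\|\wedge^jg\|\,\|\wedge^jM\|\qquad\text{for all }j\le n.$$

*(c) Some $W\in\mathcal M$ has a simple, strictly dominant eigenvalue, with eigendirection $x_*$. There are an open neighbourhood $U$ of $x_*$, a constant $c_0>0$, and a smooth $g_*$ whose values are realized by windows of one length, such that*

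$$\Pr(g_*x\in E)\ge c_0\,\mu(E)\qquad\text{for all }x\in U,\ E\subset U. \tag{6}$$

*Proof.* (a) The group $G$ is transitive on directions and on pairs of distinct directions. Hence $g\mapsto gx$ and $g\mapsto(gx,gy)$ are submersions, and (5) follows by compactness. Nearby directions differ by a rotation near $I$, so continuity follows from the continuity of translation in $L^1(G)$.

(b) The representation $\wedge^j$ is irreducible. So for operators $X,Y$ of norm one on it, the polynomial $g\mapsto X(\wedge^jg)Y$ is nonzero. Therefore

$$\Pr\big(\|X(\wedge^jg)Y\|\le c\|\wedge^jg\|\big)\to0\quad\text{as }c\to0 .$$

The convergence is uniform in $X,Y$ by compactness. Take $c$ that makes each of these probabilities at most $1/(2n)$.

(c) Let $O$ be the open set of Lemma 1(b) for $q=1$. It contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some power of it, say the $m$th, is diagonalizable over $\mathbb R$. This power lies in the open set of $m$-fold products of $O$, all of which are realized by windows of one length. A perturbation within that set gives $W$. Let $g_*$ be supported in the same set, with positive density at $[W]$. Then (6) holds because $g\mapsto gx$ is a submersion and $W$ fixes the direction $x_*$. ∎

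Fix $W$, $U$ and $g_*$. Note that $W^mx\to x_*$ in $\mathbb P$ for every $x$ outside a hyperplane $\Pi$.

The next lemma shows that, after a bounded detour, a matrix contracts as large a set as the volume estimate allows.

**Lemma 3.** *There are a finite set $\mathcal E\subset\mathcal M$ and $c_1>0$ with the following properties.*

*(a) Every direction is mapped into $U$ by some member of $\mathcal E$.*

*(b) For every invertible $M$ and $\varrho\ge\alpha_d(M)$, some $S\in\mathcal E$ satisfies*

$$\mu\{x\in U:|MSx|\le\sqrt n\,\varrho\,|Sx|\}\ge c_1v(M,\varrho).$$

*Proof.* (a) An element of $O$ moves a given direction off $\Pi$, and a power of $W$ then moves it into $U$. By compactness, finitely many such products suffice.

(b) We claim that $\mathcal R=\bigcup_{S\in\mathcal M}SU$ meets every subspace of codimension $j=d-1$. This is trivial if $j=0$. Otherwise, suppose that it misses $F$. Since $\mathcal R$ is invariant under $\mathcal M$, it misses all the subspaces $g^{-1}F$ with $g\in O$, and these form an open set. By compactness there is $\kappa$ such that every $j$-dimensional subspace $H$ has a complement $F'$ in this set, with the projection onto $H$ along $F'$ of norm at most $\kappa$.

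For a fixed small $r$ and all unit vectors $x$ near $x_*$, the Euclidean ball of radius $r$ around $x$ consists of nonzero vectors with directions in $U$. Let $N\in\mathcal M$, and let $H$ be spanned by its first $j$ left singular vectors. The image of the ball under $N$ misses $F'$, and it contains $Nx-y$ for all $y\in H$ with $|y|<r\alpha_j(N)$. Taking for $y$ the projection of $Nx$ onto $H$ gives $\kappa|Nx|\ge r\alpha_j(N)$. This is (2) with $j<d$, a contradiction.

By the claim and compactness, we can enlarge $\mathcal E$ and find $r>0$ such that every subspace of codimension $d-1$ contains a direction $z$ whose $r$-ball lies in $SU$ for some $S\in\mathcal E$. Apply this to the span of the right singular vectors $d,\dots,n$ of $M$. With $|z|=1$, consider in singular coordinates the box

$$|y_i|\le r'\min(1,\varrho/\alpha_i)\quad(i<d),\qquad |y_i-z_i|\le r'\quad(i\ge d).$$

Its volume is $(2r')^nv(M,\varrho)$. For small $r'$, depending only on $r$ and $n$, its points have norm in $[1/2,2]$, have directions in $SU$, and satisfy $|My|\le\sqrt n\varrho|y|$. Finally, $S^{-1}$ distorts $\mu$ by a bounded factor. ∎

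We come to the central step. If the volumes of one block add up to more than a fixed constant, then a set of fixed measure can be contracted through any number of blocks.

**Lemma 4.** *There are constants $Z_0,C_0,\ell_0$ with the following property. Let $\delta$ be a window of any length $L$, let $\varrho>0$, and let $\mathcal A\subset\mathcal K_L$. Suppose that the elements $[M_\sigma(\delta)]$, $\sigma\in\mathcal A$, are pairwise distinct, and that*

$$|\sigma|\le m\ \text{ and }\ \alpha_d(M_\sigma(\delta))\le\varrho\quad(\sigma\in\mathcal A),\qquad\sum_{\sigma\in\mathcal A}v(M_\sigma(\delta),\varrho)\ge Z_0 .$$

*Then there is $a>0$ such that, for every $R\ge1$, there are a window of length between $RL$ and $R(L+\ell_0)$ and a set $E_R\subset U$ with $\mu(E_R)=a$. Every $x\in E_R$ has a pattern on this window with at most $R(m+\ell_0)$ transmissions and gain at most $(C_0\varrho)^R$.*

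*Proof.* Put $Z_0=3|\mathcal E|^2/(c_0c_1)$. For $S,S'\in\mathcal E$, let $N_\sigma=S'M_\sigma(\delta)S$ and

$$D_\sigma=\{x\in U:\ |M_\sigma(\delta)Sx|\le\sqrt n\varrho|Sx|,\ N_\sigma x\in U\}.$$

By Lemma 3 and the pigeonhole principle, one pair $(S,S')$ gives $\sum_\sigma\mu(D_\sigma)\ge3/c_0$. Fix it.

The classes $[N_\sigma]$ are distinct, so the directions $N_\sigma x$ are pairwise distinct for almost every $x$. Remove from every $D_\sigma$ the points at which two of these directions are closer than $\gamma$. For small $\gamma>0$ we still have $\sum_\sigma\mu(D_\sigma)\ge2/c_0$.

For $E\subset U$, define the random set

$$E^-=\{x:\ x\in D_\sigma\text{ and }g_*N_\sigma x\in E\text{ for some }\sigma\in\mathcal A\}\subset U .$$

The probability of a union is at least the sum of the probabilities minus the sum over pairwise intersections. Apply this at each $x$, using (5) and (6), and integrate over $x$. The result is

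$$\mathbb E\,\mu(E^-)\ge2\mu(E)-|\mathcal A|^2C_\gamma\,\mu(E)^2 .$$

Let $a=\min\{\mu(U),\,1/(|\mathcal A|^2C_\gamma)\}$. If $\mu(E)=a$, then some value of $g_*$ gives $\mu(E^-)\ge a$.

Start from any $E_0\subset U$ of measure $a$. Given $E_{R-1}$, choose such a value of $g_*$, and let $E_R\subset E_{R-1}^-$ have measure $a$. In front of the window built so far, place a stage made of four windows: that of $S$, then $\delta$, then that of $S'$, then one realizing the chosen value.

The three auxiliary windows have total length at most a constant $\ell_0$ that depends only on $\mathcal E$ and $g_*$. Each $x\in E_R$ crosses the stage into $E_{R-1}$ with at most $m+\ell_0$ transmissions and gain at most $\sqrt n\Lambda^{\ell_0}\varrho$. ∎

The measure $a$ may be tiny, but it does not depend on $R$. A short prefix suffices to steer nearly all directions into such a set.

**Lemma 5.** *For every $a>0$ there is $\ell_a$ with the following property. For every $E\subset U$ with $\mu(E)\ge a$ and every $j\ge1$, there is a window of length at most $j\ell_a$ on which the set of directions that no pattern maps into $E$ has measure at most $2^{-2^j}$.*

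*Proof.* Call these directions *bad*.

**Step 1: squaring.** By Lemma 1(b) with $q=2$, there are independent smooth $g_1,g_2$ whose values are realized together by windows of one length. Suppose that a window has bad set $Y$, and place such a window in front of it. The new bad set lies in $g_1^{-1}Y\cap g_2^{-1}Y$. By (5) and independence, its expected measure is at most $C_2\mu(Y)^2$, for a constant $C_2\ge1$.

For some realization, therefore, the new value of $C_2\mu(Y)$ is at most the square of the old one. It remains to find a starting window, of length depending only on $a$, whose bad set has measure at most $\zeta=1/(2C_2)$.

**Step 2: the starting window.** Choose $q$ with $e^{1-qc_0a}\le\zeta/2$, and apply Lemma 1(b). Each $O_i$ contains an element that moves $x_*$ off $\Pi$. After shrinking the $O_i$ and appending a power of $W$, we may assume that $O_ix_*\subset U$ for all $i$.

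Let $g_1,\dots,g_q$ be independent and smooth, with values in $O_1,\dots,O_q$. By (6), some value $g$ of $g_*$ satisfies $\sum_i\Pr(gg_ix_*\in E)\ge qc_0a$. By continuity in total variation, there is a neighbourhood $V$ of $x_*$, independent of $E$ and $g$, such that

$$\sum_i\Pr(gg_iy\in E)\ge qc_0a-1\qquad(y\in V).$$

By independence, for $y\in V$ the probability that no $gg_iy$ lies in $E$ is at most $e^{1-qc_0a}\le\zeta/2$.

Choose $m$ with $\mu(W^{-m}V)\ge1-\zeta/2$. Concatenate the windows of $W^m$, of $(g_1,\dots,g_q)$ and of $g$. The bad set has expected measure at most $\zeta$, so some realization is as required. ∎

It remains to extract from the pressure a block to which Lemma 4 applies. Call $(\eta,\phi,\lambda)\in[0,\infty)\times\mathbb R\times\mathbb R^n$ a *type* if the following holds for every $\gamma>0$. There are arbitrarily large $L$, a window $\delta$ and a nonempty set $\mathcal A\subset\mathcal K_L$ such that, for all $\sigma\in\mathcal A$ and $i\le n$,

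$$\frac{\log|\mathcal A|}{hL}>\eta-\gamma,\qquad\Big|\frac{|\sigma|}{hL}-\phi\Big|<\gamma,\qquad\Big|\frac{\log\alpha_i(M_\sigma(\delta))}{hL}-\lambda_i\Big|<\gamma. \tag{7}$$

**Lemma 6.** *With $\beta=\beta_\varepsilon(f)$, some type satisfies*

$$\phi\le f,\qquad\lambda_d\le-\beta,\qquad\sum_{i<d}(\lambda_i+\beta)^+\le\eta. \tag{8}$$

*Proof.* The set $\mathcal T$ of types is closed and bounded, and $\lambda_1\ge\dots\ge\lambda_n$ on it.

We show that $\mathcal T$ is convex, using connecting elements in the manner of [20]. Take two types, with data as in (7) of lengths $L_1$ and $L_2$. Concatenate $L_2$ copies of the first window and $L_1$ copies of the second. Separate these $R=L_1+L_2$ blocks by windows realizing independent copies of $g_*$.

Fix a choice of patterns from the two given sets, one for each block. By repeated use of Lemma 2(b), with probability at least $2^{-R}$ every $\log\|\wedge^j\cdot\|$ of the total product is within $O(R)$ of its sum over the blocks. Hence, for some realization, this holds for a fraction at least $2^{-R}$ of all choices. The total length is $2L_1L_2+O(R)$, and $R/(L_1L_2)\to0$ as both lengths grow. So the midpoint of the two types is a type, and the closed set $\mathcal T$ is convex.

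Now define

$$\Psi(\eta,\phi,\lambda;s,\nu)=\eta+\nu(f-\phi)-\int_0^s\big(\lambda_{\min(\lceil r\rceil,d)}+\beta\big)\,dr .$$

Fix $(s,\nu)$ and a sequence of windows along which $P_\varepsilon(s,\nu)$ is attained. Sort their patterns by $|\sigma|$ and by the integer parts of the $\log\alpha_i$. There are $O(L^{n+1})$ classes. Take the class that contributes most to $Z_L$, and pass to a convergent subsequence. This gives a type with

$$\Psi\ge P_\varepsilon(s,\nu)+\nu f-s\beta\ge0 .$$

The function $\Psi$ is continuous, affine on the compact convex set $\mathcal T$, and convex in $(s,\nu)$. Under these conditions Sion's theorem [21] gives $\max_{\mathcal T}\inf_{s,\nu}\Psi=\inf_{s,\nu}\max_{\mathcal T}\Psi$. So one type has $\Psi\ge0$ for all $s>0$ and $\nu\ge0$.

Letting $\nu\to\infty$ and $s\to\infty$ gives the first two inequalities in (8). For the third, take $\nu=0$ and let $s$ be the number of $i$ with $\lambda_i>-\beta$. If there is no such $i$, the inequality is trivial. ∎

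We can now solve Problem 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $0<\varepsilon\le\varepsilon_0$ and $f>1/(\bar kh)$. Then*

$$b^*_\varepsilon(f)=\beta_\varepsilon(f).$$

*Moreover, for every $b<\beta_\varepsilon(f)$ there is a window $\delta$, of some length $T$, such that*

$$\min_{\sigma\in\mathcal K_T,\ |\sigma|\le fhT}|M_\sigma(\delta)x|\le e^{-bhT}|x|\qquad\text{for all }x\in\mathbb R^n. \tag{9}$$

*The periodic clock that repeats $\delta$, with the rule that picks a minimizing pattern every $T$ ticks, achieves $(b,f)$.*

*Proof.* The last statement follows from (9), because the state grows by a bounded factor within a period. By Proposition 1, it only remains to prove (9).

By continuity, choose $1/(\bar kh)<f_1<f_2<f$ and $b_1$ with $b<b_1<\beta:=\beta_\varepsilon(f_1)$. Take the type given by Lemma 6 for $f_1$.

**Case 1: $\lambda_1\le-\beta$.** For small $\gamma$, any one pattern in (7) satisfies (9) for all $x$.

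**Case 2: $\lambda_1>-\beta$.** Then $d\ge2$, $\lambda_d<-b_1$, and $\sum_{i<d}(\lambda_i+b_1)^+<\eta$. Take data (7) with $\gamma$ small and $L$ large. The inequalities in (7) are strict, so by Lemma 1(a) we may assume that the classes $[M_\sigma(\delta)]$ are pairwise distinct.

Put $\varrho=e^{-b_1hL}$. Every $\sigma\in\mathcal A$ has $\alpha_d\le\varrho$ and $|\sigma|\le f_2hL$, and

$$\sum_{\sigma\in\mathcal A}v(M_\sigma(\delta),\varrho)\ge\exp\Big[hL\Big(\eta-\sum_{i<d}(\lambda_i+b_1)^+-d\gamma\Big)\Big]\ge Z_0 .$$

The constants of Lemma 4 do not depend on $L$. So we may fix $L$ large enough that, in addition,

$$f_2hL+\ell_0<fhL,\qquad C_0\varrho<e^{-bhL-|b|h\ell_0}. \tag{10}$$

Let $R$ be large, and take the window and the set $E_R$ of Lemma 4. In front of it, place the window of Lemma 5 for $E_R$ and $j=\lceil2\log_2R\rceil$. The total length satisfies

$$RL\le T\le R(L+\ell_0)+O(\log R).$$

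Outside a set of measure at most $2^{-R^2}$, every direction has a pattern with at most $R(f_2hL+\ell_0)+O(\log R)$ transmissions and gain at most $R^{O(1)}(C_0\varrho)^R$.

A ball of radius $r\le1$ in $\mathbb P$ has measure at least $cr^{n-1}$. So every unit vector $x$ is within $C2^{-R^2/(n-1)}$ of a unit vector that has such a pattern. The gain of that pattern at $x$ is at most

$$R^{O(1)}(C_0\varrho)^R+C\Lambda^T2^{-R^2/(n-1)} .$$

The second term decays faster than any exponential in $R$. By (10), for large $R$ the gain is at most $e^{-bhT}$ and there are at most $fhT$ transmissions. ∎

**Remark 2.** In particular, the loop can be made globally exponentially stable at frequency $f$, with a clock of tolerance $\varepsilon$, if and only if $\beta_\varepsilon(f)>0$. The rule in Theorem 1 is of the rollout kind [7]. If $d=1$, only Case 1 occurs, and no rule decays faster than the best time-triggered patterns.

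### 4.1 Derived results for vanishing offsets

Formula (3) contains a supremum over offsets. We now give conditions under which it can be removed.

Suppose that $d=n$ for every $\varepsilon\in(0,\varepsilon_0]$, and write $M_\sigma=M_\sigma(0)$. For $s\ge n$ and $m\ge1$, let $z_m(s,\nu)$ be the unique real root $z$ of

$$\sum_{|\sigma|=m}e^{-\nu m-zhL(\sigma)}\,\frac{\|M_\sigma^{-1}\|^{s-n}}{|\det M_\sigma|}=1. \tag{11}$$

These sums define a weighted $p$-radius [22] of the inverse matrices, with $p=s-n$. Put

$$\bar\beta(f)=\inf_{m\ge1,\ s\ge n,\ \nu\ge0}\frac{z_m(s,\nu)+\nu f}{s},\qquad\beta_{\det}(f)=\inf_{\nu\ge0}\frac{z_1(n,\nu)+\nu f}{n}.$$

The second quantity is the analogue of the determinant bound of [11, Theorem 2]. Whenever the first improves on it, the first is exact.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $f>1/(\bar kh)$, and let $d=n$ for every $\varepsilon\in(0,\varepsilon_0]$. Then*

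$$b_0^*(f)\le\lim_{\varepsilon\to0}b^*_\varepsilon(f)\le\bar\beta(f)\le\beta_{\det}(f).$$

*If $\bar\beta(f)<\beta_{\det}(f)$, then $\lim_{\varepsilon\to0}b^*_\varepsilon(f)=\bar\beta(f)$.*

*Proof.* The limit exists by monotonicity, and the outer inequalities are immediate.

For $s\ge n$, the function $1/\varphi^s(M)=\|M^{-1}\|^{s-n}/|\det M|$ is submultiplicative. If $z>z_m$, the sum in (11) is less than one. For small $\varepsilon$ it stays so when each term is replaced by its supremum over changes of less than $2\varepsilon$ in the inter-sample times. Cut each word into pieces of $m$ letters and a remainder. This shows that $\sum_Le^{-zhL}\sup_\delta Z_L$ converges, so $P_\varepsilon\le z$.

Conversely, if $z>P_0$, the series with $\delta=0$ converges. Its part with $m$ letters then tends to zero, so $z>z_m$ for large $m$. Since $P_0\le P_\varepsilon$, we obtain

$$P_0(s,\nu)=\inf_mz_m(s,\nu)=\lim_{\varepsilon\to0}P_\varepsilon(s,\nu)\qquad(s\ge n).$$

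With Theorem 1, this gives $\beta_0\le\lim b_\varepsilon^*\le\bar\beta$.

The function $P_0$ is jointly convex, because $-\log\varphi^s$ is convex in $s$. Hence $\chi(s)=\inf_{\nu\ge0}(P_0(s,\nu)+\nu f)$ is convex. Determinants are multiplicative, so $\chi(n)=n\beta_{\det}$. If $\beta_0<\bar\beta<\beta_{\det}$, there are $s_1<n<s_2$ with $\chi(s_i)<s_i\beta_{\det}$. Convexity then gives $\chi(n)<n\beta_{\det}$, a contradiction. ∎

The strict inequality can be tested on single matrices. Since $f>1/(\bar kh)$, the infimum defining $\beta_{\det}(f)$ is attained at some $\nu_0$. By (11), the numbers

$$p_k=\frac{e^{-\nu_0-z_1(n,\nu_0)kh}}{|\det M(kh)|},\qquad k=1,\dots,\bar k,$$

form a probability vector.

**Proposition 2.** *We have $\bar\beta(f)<\beta_{\det}(f)$ if*

$$-\sum_kp_k\log p_k>\sum_kp_k\log\big(|\det M(kh)|\,\|M(kh)^{-1}\|^n\big). \tag{12}$$

*Proof.* Let $\bar t=h\sum_kkp_k$. Differentiating (11) at $(n,\nu_0)$ gives

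$$\partial_\nu z_1=-\frac1{\bar t},\qquad\partial_sz_1=\frac1{\bar t}\sum_kp_k\log\|M(kh)^{-1}\| .$$

Optimality of $\nu_0$ implies $\nu_0f=\nu_0/\bar t$. Consequently,

$$n\beta_{\det}=-\frac1{\bar t}\sum_kp_k\log\big(p_k|\det M(kh)|\big).$$

Thus (12) says that $\partial_sz_1<\beta_{\det}$. Hence $(z_1(s,\nu_0)+\nu_0f)/s$ has a negative derivative at $s=n$. ∎

For planar loops, the index condition also has a simple test.

**Proposition 3.** *Let Assumptions 1 and 2 hold and $n=2$. If some $N\in\mathcal M$ has eigenvalues whose arguments are irrational multiples of $\pi$, then $d=2$.*

*Proof.* Suppose that (2) holds with $j=1$. It then holds on each $N^mU_0$, with another constant. Finitely many of these sets cover $\mathbb P$, so $\alpha_2\ge c\alpha_1$ on all of $\mathcal M$. The powers of $W$ contradict this. ∎

**Remark 3.** The same proofs apply to a switched system with finitely many invertible modes, at least two. There $h=1$, every letter has length one, $\nu=0$, and a window perturbs each mode at each step by less than $\varepsilon$. Lemma 1 is then immediate: for (b), let $\pi_i$ use the second mode at step $i$ and the first mode elsewhere. The later arguments use only this lemma, concatenation and the bound $\Lambda$. Condition (12) becomes case (b) of [11, Theorem 3]. In that case, and if $d=n$, volume bounds give the exact stabilizability radius up to arbitrarily small periodic perturbations. The unperturbed question of [11] is not settled here.

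## 5 Examples

**Example 1.** The loop studied in [1] has $h=0.1$, $\bar k=6$ and

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix}.$$

With $u=e^\tau-1$, one finds

$$M(\tau)=\begin{bmatrix}1-u^2/2&u-u^2\\-u-u^2&1-u-2u^2\end{bmatrix},\qquad\det M(\tau)=(1+u)(1-2u+u^2/2).$$

At $\tau=kh$ the number $u$ is transcendental, so Assumption 1 holds. Assumption 2 follows from Remark 1, since $A_c$ has non-real eigenvalues and $BKA_c$ has eigenvalues $0$ and $5$. The matrix $M(h)$ has non-real eigenvalues, and $(\operatorname{tr}M(h))^2/\det M(h)$ is transcendental. Proposition 3 therefore gives $d=2$ for every $\varepsilon$.

Take $f=20/3$, the frequency bound obtained in [1]. Then $\nu_0=0$, and after rounding

$$p=(0.452,\ 0.222,\ 0.128,\ 0.122,\ 0.069,\ 0.007).$$

The two sides of (12) are about $1.43$ and $0.67$. So Theorem 2 applies, and the optimal rate for vanishing offsets is exactly $\bar\beta(f)$.

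Here $\beta_{\det}\approx4.62$. The single choice $m=1$, $s=4$, $\nu=0$ lowers the upper bound to about $4.0$. Periodic sampling with period $0.4$ gives $\bar\beta\ge1.98$. The rate certified in [1] is $0.5$, for a triggering condition that also enforces the decrease of a given Lyapunov function.

**Example 2.** This example has a closed-form answer and shows that the offsets can be necessary. Let $h=1$, $\bar k=2$, $B=I$ and

$$A=\pi\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad K=-\tfrac12A(I+F),\qquad F=\begin{bmatrix}-5/4&-1\\0&-4/5\end{bmatrix}.$$

Then $M(1)=F$ and $M(2)=I$. The matrix $A_c$ is Hurwitz with non-real eigenvalues, and

$$KA_c=\frac{\pi^2}{80}\begin{bmatrix}9&4\\45&11\end{bmatrix}$$

has distinct real eigenvalues. Both assumptions therefore hold.

To find $d$, consider the matrices $F\,(M(2-r)M(2+r))^j$, which belong to $\mathcal M$ for $|r|<\varepsilon$. With $r=\sqrt{\theta/j}$ they converge to $Fe^{-\theta KA_c}$ as $j\to\infty$. The trace of this limit is a positive multiple of

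$$891\sinh\omega-41\sqrt{181}\cosh\omega,\qquad\omega=\pi^2\sqrt{181}\,\theta/80,$$

and is positive for large $\theta$. Fix such a $\theta$ and a large $j$, and let $r$ run from $0$ to $\sqrt{\theta/j}$. The determinant stays positive, and $\operatorname{tr}/(2\sqrt{\det})$ moves from below $-1$ to above $0$. Proposition 3 gives $d=2$ for every $\varepsilon$.

A pattern in $\mathcal K_L$ with $yL$ ones has frequency $(1+y)/2$ and determinant one. The norm of its inverse is of order $(5/4)^{yL}$. The number of such patterns grows at the concave rate

$$\eta(y)=\frac{1+y}{2}\,H\Big(\frac{2y}{1+y}\Big),$$

where $H$ is the binary entropy in nats. Hence, for $s\ge2$,

$$P_0(s,\nu)=\max_{0\le y\le1}\Big[\eta(y)+(s-2)\,y\log\tfrac54-\nu\,\frac{1+y}2\Big].$$

Exchange the infimum and the maximum, using the variables $1/s$ and $\nu/s$. This gives

$$\bar\beta(f)=\max_{0\le y\le\min(1,\,2f-1)}\min\Big\{y\log\tfrac54,\ \frac{\eta(y)}2\Big\}=\min\{2f-1,\ y_*\}\log\tfrac54 ,$$

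where $y_*\approx0.769$ is the positive root of $\eta(y)=2y\log\frac54$. The bound $\beta_{\det}(f)$ is the maximum of $\eta/2$ over the same range, and it is strictly larger. By Theorem 2, $\bar\beta(f)$ is the limit of $b^*_\varepsilon(f)$ for every $f>1/2$.

On the uniform clock every product is a power of $F$, so its expanding eigenvector never decays. A time-triggered schedule has decay rate at most $O(\varepsilon)$, because every factor has determinant $1+O(\varepsilon)$. For $f\ge1$ the values compare as follows.

| Quantity | Decay rate |
|---|---|
| Best rule on the uniform clock | $0$ |
| Best time-triggered schedule, $\varepsilon\to0$ | $0$ |
| Best rule, $\varepsilon\to0$ | $0.172$ |
| Bound from the joint spectral radius of the inverses | $0.223$ |
| Determinant bound | $0.241$ |

## 6 Conclusions

For almost every linear loop, we have determined the best decay rate of PETC at a given checking period and transmission frequency, when the clock may carry arbitrarily small fixed offsets. In this setting the volume of the sets contracted by the sampling patterns is the only obstruction. Under the conditions of Theorem 2, the limiting rate is governed by a weighted $p$-radius of the inverse transition matrices.

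Example 2 rules out the same statement on the strictly uniform clock for all loops satisfying our assumptions. Whether the volume bound is attained on that clock for almost every loop remains open. Bounds on the period of the offsets and the effect of disturbances are further open problems.
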